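# E-Values for Exponential Families: the Nearly Simple Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald, Lardy, Hao, Bar-Lev and de Jong showed, under regularity conditions, that a simple likelihood ratio is the optimal e-variable for an exponential family null whenever two covariance functions satisfy $\Sigma_q\preceq\Sigma_p$. Its e-power is then the full Kullback–Leibler (KL) divergence to the null. We determine how much of this survives, for regular families, when only $\Sigma_q\preceq c\,\Sigma_p$ holds for some $c>1$. In dimension one, an explicit e-variable loses at most $(c-1)(1+\log 2)-\log c$ at every sample size. For integer $c$ and one observation this bound is exact in the worst case. In dimension two no bound exists, however close $c$ is to 1. The divergence can be arbitrarily large while the optimal e-power is zero for one observation, or arbitrarily small for any prescribed number of observations. If the $d$-dimensional sufficient statistic is log-concave under the alternative, then for fixed $c$ the worst-case loss is $\frac{c-1}{2}d\log d+O(d)$ for one observation, and of order $d$ for two or more.

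## 1 Introduction

The theory of optimal e-variables rests on the reverse information projection of Li and Barron (2000). The best e-variable against a simple alternative is the likelihood ratio of that alternative to its projection on the convex hull of the null (Grünwald et al., 2024a; Larsson et al., 2025). This projection is rarely available in closed form.

For exponential family nulls, Grünwald et al. (2024b) found a covariance inequality under which the projection is a single member of the null, so that the optimal e-variable is *simple*. They asked whether optimal or nearly optimal e-variables can be constructed when the inequality fails. One might hope that a small violation has a small price. We show that this is true in dimension one and false in dimension two.

Below we recall the necessary background (Section 1.1), describe the results (Section 1.2) and fix the setting (Section 1.3).

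### 1.1 E-variables

Let $U^n=(U_1,\dots,U_n)$ be i.i.d. An *e-variable* for a null $\mathcal P$ is a statistic $S(U^n)\ge0$ whose expectation is at most 1 under each member of $\mathcal P$. Its *e-power* against an alternative $Q$ is $\mathbb E_Q[\log S]$. We write $G_n$ for the supremum of the e-power over all e-variables.

Let $P\in\mathcal P$ minimize the KL divergence from $Q$, and put $D=D(Q\|P)$. We study the *loss*
$$\Delta_n=nD-G_n\in[0,nD].$$
It vanishes if the density ratio $q/p$ is an e-variable. For a prior $W$ on $\mathcal P$, let $p_W$ be the mixture density of $U^n$. Every e-variable satisfies $\mathbb E_Q[S\,p_W/q]\le1$, so Jensen's inequality gives
$$G_n\le \mathbb E_Q\Big[\log\frac{q(U^n)}{p_W(U^n)}\Big],\qquad \Delta_n\ge \mathbb E_Q\Big[\log\frac{p_W(U^n)}{p(U^n)}\Big].\tag{1.1}$$

### 1.2 Main Results and Overview

Tilting $Q$ by the sufficient statistic of $\mathcal P$ produces a second exponential family $\mathcal Q$. Let $\Sigma_p(\mu)$ and $\Sigma_q(\mu)$ be the covariance matrices of the two families at mean $\mu$. Theorem 1 of Grünwald et al. (2024b) gives $\Delta_n=0$ if $\Sigma_q(\mu)\preceq\Sigma_p(\mu)$ for all $\mu$, under preconditions on the parameter spaces. For regular families with $\Sigma_q(\mu)\preceq c\,\Sigma_p(\mu)$ and $c>1$, we obtain the following.

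| Setting | Worst-case loss $\Delta_n$ |
|---|---|
| $d=1$, any $n$ | at most $(c-1)(1+\log2)-\log c$, with equality for $n=1$ and integer $c$ |
| $d=2$, any $n$ | infinite |
| log-concave alternative, $n=1$ | $\frac{c-1}2\,d\log d+O(d)$ for fixed $c$ |
| log-concave alternative, $n\ge2$ | of order $d$ for fixed $c$ |

Every upper bound comes with an explicit e-variable. Every lower bound uses examples that satisfy all the preconditions of Grünwald et al. (2024b), so the covariance inequality is the only hypothesis that is relaxed.

The closest earlier work is by Hao and Grünwald (2024). For Gaussian location families with $\Sigma_q=c\,\Sigma_p$, their Theorem 1 gives
$$\Delta_n=\tfrac d2\,(c-1-\log c).\tag{1.2}$$
For a fixed pair of general families with $\Sigma_q\succeq\Sigma_p$, they determine $\Delta_n$ up to $o(1)$ as $n\to\infty$, under further regularity conditions. Our bounds are nonasymptotic and uniform over the families. They show that (1.2) can be misleading in three ways: the loss can be linear rather than quadratic in $c-1$, superlinear in $d$, or unbounded.

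Our upper bounds in general dimension involve the mean of a log-likelihood ratio statistic, or equivalently of a Cramér transform. Chardon et al. (2026) study this statistic nonasymptotically for univariate families and for logistic regression. For log-concave laws, Giannopoulos and Tziotziou (2025) showed that its mean is $O(d\log d)$ and that the Euclidean ball attains this order. We need the leading constant, which we derive in Lemma 2.

Section 2 constructs a corrected likelihood ratio, and Section 3 states the theorems. The examples of Section 4 prove the lower bounds, and Section 5 proves the upper bounds. Section 6 concludes.

### 1.3 Formal Setting

The null $\mathcal P$ is a regular minimal exponential family for $U$ with sufficient statistic $X=t(U)\in\mathbb R^d$. Here *regular* means that the canonical parameter space is open, and *minimal* that $X$ is not confined to a hyperplane. We assume that some $P\in\mathcal P$ has the same mean $\mu^*$ of $X$ as $Q$, and that $D=D(Q\|P)<\infty$. This $P$ minimizes the divergence from $Q$. Put
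$$\psi_p(\beta)=\log\mathbb E_P[e^{\beta\cdot X}],\qquad p_\beta=e^{\beta\cdot X-\psi_p(\beta)}p,\qquad I_p(x)=\sup_\beta\,\{\beta\cdot x-\psi_p(\beta)\}.$$
The canonical space is $\mathtt B_p=\{\psi_p<\infty\}$ and the mean-value space is $\mathtt M_p$. Replacing $P$ by $Q$ defines $\mathcal Q$, $\psi_q$, $I_q$, $\mathtt B_q$ and $\mathtt M_q$. We assume throughout that $\mathcal Q$ is regular and minimal as well.

We use the following standard facts for both families (Barndorff-Nielsen, 1978).

- The space $\mathtt M_q$ is the interior of the convex hull of the support of $X$ under $Q$. Since $Q\ll P$, it follows that $\mathtt M_q\subseteq\mathtt M_p$.
- The function $I_q$ is infinite outside the closure of $\mathtt M_q$. On $\mathtt M_q$ it is smooth with Hessian $\Sigma_q^{-1}$, and it vanishes together with its gradient at $\mu^*$.
- By convex duality, $\psi_q(\gamma)=\sup_{\mu\in\mathtt M_q}\{\gamma\cdot\mu-I_q(\mu)\}$ for every $\gamma\in\mathbb R^d$.

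For $c\ge1$, we call $(\mathcal P,Q)$ a **$c$-pair** if the assumptions above hold and
$$\Sigma_q(\mu)\preceq c\,\Sigma_p(\mu)\quad\text{for all }\mu\in\mathtt M_q .$$
The preconditions of Grünwald et al. (2024b) are that $\mathtt M_q$ is convex and contained in $\mathtt M_p$, and that the canonical space of $\mathcal P$ is contained in that of $\mathcal Q$ for every choice of base mean. A $c$-pair with $\mathtt B_p=\mathtt B_q=\mathbb R^d$ satisfies all three.

Finally, let $T_n=\sum_{i\le n}X_i$, $\bar X_n=T_n/n$ and $\Lambda_n=q(U^n)/p(U^n)$.

## 2 Existence of Nearly Simple E-Variables

Consider a $c$-pair. We first repeat the duality argument of Grünwald et al. (2024b), keeping track of $c$. The function $cI_q-I_p$ has Hessian $c\Sigma_q^{-1}-\Sigma_p^{-1}\succeq0$ on the convex set $\mathtt M_q$. Its value and gradient vanish at $\mu^*$, so it is nonnegative. Therefore
$$c\,\psi_q(\beta/c)=\sup_{\mu\in\mathtt M_q}\{\beta\cdot\mu-cI_q(\mu)\}\le\sup_{\mu\in\mathtt M_q}\{\beta\cdot\mu-I_p(\mu)\}\le\psi_p(\beta).\tag{2.1}$$
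This is the central condition of van Erven et al. (2015) with learning rate $1/c$. The connection between that rate and a variance ratio appears in de Heide et al. (2020).

For $\gamma\in\mathtt B_q$, let $\ell_\gamma=\exp(\gamma\cdot T_n-n\psi_q(\gamma))$, which has $Q$-expectation 1. If $\beta\in\mathtt B_p$, then (2.1) gives $\beta/c\in\mathtt B_q$ and $p_\beta(U^n)/p(U^n)\le\ell_{\beta/c}^{\,c}$. Hence, for every statistic $h\ge0$,
$$\mathbb E_{P_\beta}[\Lambda_nh]=\mathbb E_Q\Big[h\,\frac{p_\beta(U^n)}{p(U^n)}\Big]\le\mathbb E_Q\big[h\,\ell_{\beta/c}^{\,c}\big].\tag{2.2}$$
Since $\ell_\gamma\le\exp(nI_q(\bar X_n))$, the choice $h=\exp(-(c-1)nI_q(\bar X_n))$ gives $h\ell_\gamma^c\le\ell_\gamma$. This proves our first result.

**Proposition 1.** *For every $c$-pair and every $n$,*
$$S_n=\Lambda_n\exp\big(-(c-1)\,nI_q(\bar X_n)\big)$$
*is an e-variable. In particular, $\Delta_n\le(c-1)\,\mathbb E_Q[nI_q(\bar X_n)]$.*

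As in universal inference (Wasserman et al., 2020), we divide by a maximized likelihood. Here it is raised only to the power $c-1$, so $S_n$ reduces to the simple e-variable at $c=1$. The sequence $(S_n)$ is also valid at every bounded stopping time $\tau$. To see this, multiply $h$ by $\mathbf 1\{\tau=n\}$ in (2.2), sum over $n$, and use that $\ell_\gamma$ is a $Q$-martingale.

## 3 The Worst-Case Loss (Main Results)

In dimension one there is a correction that uses only a tail probability. Let $F$ be the distribution function of $T_n$ under $Q$, and set
$$h_0(v)=c\,\min(v,1-v)^{c-1},\qquad \kappa(c)=-\int_0^1\log h_0(v)\,dv=(c-1)(1+\log2)-\log c.$$
Let $\bar h(t)$ be the average of $h_0$ over $[F(t-),F(t)]$. If $F$ is continuous at $t$, this means $\bar h(t)=h_0(F(t))$.

**Theorem 1 (dimension one).** *Let $c>1$.*

1. *For every one-dimensional $c$-pair and every $n$, the statistic $\Lambda_n\bar h(T_n)$ is an e-variable with e-power at least $nD-\kappa(c)$. Thus $\Delta_n\le\kappa(c)$.*
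2. *If $c$ is an integer, the supremum of $\Delta_1$ over one-dimensional $c$-pairs equals $\kappa(c)$.*
3. *For every $c>1$, this supremum is at least $(c-1)/8$.*

The worst-case loss is therefore of order $c-1$, whereas the Gaussian loss (1.2) is of order $(c-1)^2$ as $c\downarrow1$. With one more parameter the guarantee disappears altogether.

**Theorem 2 (dimension two).** *Let $c>1$ and $K>1$.*

1. *There is a $c$-pair on the unit disc, with $c^{-1}\Sigma_p\preceq\Sigma_q\preceq c\,\Sigma_p$ everywhere, such that $D\ge K$ and $Q$ is a mixture of members of $\mathcal P$. Hence $G_1=0$. The total variation distance between $Q$ and $P$ is at least $1-1/K$, and $\mathcal P$ depends only on $c$.*
2. *For every $n$ there is a two-dimensional $c$-pair with $\Sigma_q=c\,\Sigma_p$ everywhere, $D\ge K$ and $G_n\le1/K$.*

In part 1, a single observation almost perfectly separates $Q$ from its closest null distribution in KL divergence. Yet no test of $\mathcal P$ based on that observation has power above its level. A shape constraint on the alternative restores a finite bound on the loss.

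**Theorem 3 (log-concave alternatives).** *Let $c>1$ and $d\ge2$. Consider $d$-dimensional $c$-pairs for which $X$ has a log-concave Lebesgue density under $Q$.*

1. *Every such pair has $\Delta_1\le(c-1)\big(\frac d2\log d+Cd\big)$, where $C$ is an absolute constant.*
2. *If $d\ge16$ and $d>3(c+1)/(c-1)$, some such pair has $G_1=0$ and $\Delta_1\ge\frac{c-1}2\,d\log d-2cd$.*
3. *For $n\ge2$, every such pair has $\Delta_n\le(c-1)\,d\,n\log\frac n{n-1}\le(2\log2)(c-1)\,d$.*

*The bounds in parts 1 and 3 also hold for the loss $nD-\mathbb E_Q[\log S_n]$ of the e-variable in Proposition 1.*

By (1.2), the order $d$ in part 3 cannot be improved for fixed $c$.

## 4 Examples

We start with an application and then prove the lower bounds. All pairs used for lower bounds have $\mathtt B_p=\mathtt B_q=\mathbb R^d$. Twice we arrange that
$$\psi_p(\beta)=c\,\psi_q(\beta/c)\quad\text{for all }\beta.\tag{4.1}$$
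Differentiating (4.1) shows that $P$ and $Q$ have the same mean, that $\mathtt M_p=\mathtt M_q$, and that $\Sigma_q=c\,\Sigma_p$.

### 4.1 Univariate Examples

#### 4.1.1 k-Sample Tests

Suppose we test equality of $k$ means in a regular family with variance function $\alpha\mu+\alpha'\mu^2$ on $(0,\infty)$, where $\alpha,\alpha'\ge0$. This includes the exponential, geometric and Gaussian scale models; see Hao et al. (2024) for the setting. One observation $U$ consists of one outcome per group, and $X$ is the sum of their sufficient statistics.

A member of $\mathcal Q$ has group means $\mu_1,\dots,\mu_k>0$. With $\mu=\sum_i\mu_i$,
$$\Sigma_q(\mu)=\alpha\mu+\alpha'\sum_i\mu_i^2\le k\,(\alpha\mu+\alpha'\mu^2/k)=k\,\Sigma_p(\mu).$$
So Theorem 1 applies with $c=k$. Since $\kappa(2)=1$, its e-variable loses at most one nat in these two-sample problems, for all sample sizes and effect sizes.

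#### 4.1.2 Two Clusters: Theorem 1, Part 2

Let $c\ge2$ be an integer. Let $Q$ be uniform on the $2N$ points $\pm(1-\delta^j)$, $j=1,\dots,N$, where $0<\delta<1$. Let $P$ be the law of the average of $c$ independent draws from $Q$, and take $X=U$. Then $Q\ll P$ and (4.1) holds, so $p_{c\gamma}/p=\ell_\gamma^c$.

Rank the positive points $1,\dots,N$ from the outside inwards, and likewise the negative points. Put $\gamma_k=\delta^{-(N-k+1/2)}$. As $\delta\downarrow0$, the product $\gamma_k\delta^j$ tends to 0 for $j>N-k$ and to infinity otherwise. Hence $\ell_{\gamma_k}$ tends to $2N/k$ on the positive points of rank at most $k$, and to 0 on all other points. The same holds for $-\gamma_k$ and the negative points.

Let $h_k=2N\big[(\tfrac k{2N})^c-(\tfrac{k-1}{2N})^c\big]$, which increases with $k$, and set $1/h_{N+1}=0$. Give each of $\pm c\gamma_k$ the prior mass
$$w_k=\Big(\frac k{2N}\Big)^c\Big(\frac1{h_k}-\frac1{h_{k+1}}\Big)\ge0 .$$
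Summation by parts gives $\sum_kw_k=1/2$, so this defines a prior $W$. At a point of rank $i$, the ratio $p_W/p$ tends to $\sum_{k\ge i}w_k(2N/k)^c=1/h_i$. Since $h_i\le c(i/2N)^{c-1}$, (1.1) yields
$$\liminf_{\delta\downarrow0}\Delta_1\ge-\frac1N\sum_{i=1}^N\log h_i\ge-\log c+(c-1)\Big(\log2N-\frac{\log N!}N\Big).$$
The right side tends to $\kappa(c)$ as $N\to\infty$. Together with part 1, this proves part 2.

#### 4.1.3 A Linear Loss: Theorem 1, Part 3

For $c\ge2$, every $\lfloor c\rfloor$-pair is a $c$-pair, and $\kappa(\lfloor c\rfloor)\ge(\lfloor c\rfloor-1)\log2\ge(c-1)/8$. So let $1<c<2$ and $\delta=1-1/c$.

Let $Q$ be uniform on $\{-1,1\}$, so that $\Sigma_q(\mu)=1-\mu^2$. Let $P$ have masses proportional to $(\delta/21,\,1,\,2\delta,\,1,\,\delta/21)$ on $(-2,-1,0,1,2)$. Write $t=\cosh\beta$ and $z(t)=t+\delta+\delta(2t^2-1)/21$. Then $e^{\psi_p(\beta)}=z(t)/z(1)$, and under $P_\beta$,
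$$\mu=\frac{(1+4\delta t/21)\sinh\beta}{z(t)},\qquad 1-\mathbb E[X^2]=\frac{\delta(8-2t^2)}{7z(t)} .$$

If $t\ge2$, then $\mathbb E[X^2]\ge1$ and so $\Sigma_p(\mu)\ge1-\mu^2$. If $t<2$, then $t(1+4\delta t/21)\le z(t)$, so $|\mu|\le|\tanh\beta|$ and $1-\mu^2\ge t^{-2}$. Using $z(t)\ge t$ and $t(8-2t^2)\le7$, we get
$$1-\mathbb E[X^2]\le\delta t^{-2}\le\delta(1-\mu^2).$$
In both cases $\Sigma_p(\mu)\ge(1-\delta)(1-\mu^2)$ for $|\mu|<1$, so this is a $c$-pair.

Let $W$ be uniform on the two solutions of $\cosh\beta=2$. At $X=\pm1$ we have $p_W/p=2z(1)/z(2)$. By (1.1),
$$\Delta_1\ge\log\frac{21+22\delta}{21+14\delta}\ge\frac{8\delta}{21+22\delta}=\frac{8(c-1)}{43c-22}\ge\frac{c-1}8 .$$

### 4.2 Beta Distributions on the Ball

Let $d\ge2$ and $X=U$. For $a>0$, let $R_a$ have density proportional to $(1-|x|^2)^{a-1}$ on the open unit ball. Under $R_a$, the variable $1-|X|^2$ has the $\mathrm{Beta}(a,d/2)$ distribution. Take $Q=R_a$ and $P=R_b$ with $a<b$. Both have mean zero, both generated families have the open ball as mean-value space, and
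$$\frac{q(x)}{p(x)}=\frac{B(b,d/2)}{B(a,d/2)}\,(1-|x|^2)^{-(b-a)},\tag{4.2}$$
where $B$ is the beta function.

This ratio is a Laplace transform. Indeed, let $Y\sim\mathrm{Gamma}(b-a,1)$ and $\xi\sim N(0,I_d)$ be independent. Then
$$\mathbb E\big[e^{\sqrt{2Y}\,\xi\cdot x}\big]=\mathbb E\big[e^{Y|x|^2}\big]=(1-|x|^2)^{-(b-a)} .$$
Hence $q=\int p_\beta\,W(d\beta)$ for a positive measure $W$. Integrating over $x$ shows that $W$ has mass 1. So $Q$ is a mixture of null distributions, and (1.1) gives
$$G_1=0,\qquad\Delta_1=D.$$

It remains to compare covariances. Write $\Sigma^{(a)}$ for the covariance function of the family generated by $R_a$, and put $\lambda_a=2a+d-1$. The following lemma is proved in Appendix A.

**Lemma 1.**

1. *Let $d=2$ and $c>1$. There is $b>0$ such that $c^{-1}\Sigma^{(b)}\preceq\Sigma^{(a)}\preceq c\,\Sigma^{(b)}$ on the open disc for all $a\in(0,b)$.*
2. *If $\lambda_a,\lambda_b>16$, then $\Sigma^{(a)}\preceq\frac{\lambda_b+2}{\lambda_a-4}\,\Sigma^{(b)}$ on the open ball.*

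The covariance function depends on $a$ only through $\lambda_a$. For $d\ge2$, this number stays away from zero as $a\downarrow0$, while the divergence blows up. For $d=1$ it would tend to zero, which explains why the construction needs a second dimension.

#### 4.2.1 The Disc: Theorem 2, Part 1

Let $d=2$, and take $b$ from part 1 of Lemma 1. By (4.2),
$$D=\frac ba-1-\log\frac ba\longrightarrow\infty\qquad(a\downarrow0).$$
Moreover, $1-|X|^2$ tends to zero in $Q$-probability, while $P$ is fixed and gives no mass to the unit circle. So the total variation distance tends to 1. It suffices to take $a$ small enough.

#### 4.2.2 The Uniform Distribution: Theorem 3, Part 2

Take $a=1$, so that $Q$ is uniform on the ball and $\lambda_a=d+1>16$. Take $b=\frac12((c-1)d-3c-1)$. The assumption on $d$ gives $b>1$, and $(\lambda_b+2)/(\lambda_a-4)=c$. By Lemma 1, this is a $c$-pair.

We have $B(1,d/2)\le1$. Restricting the beta integral to $[1/3,2/3]$ gives $B(b,d/2)\ge3^{-b-d/2}\ge3^{-cd/2}$. By Jensen's inequality, $\mathbb E_Q[-\log(1-|X|^2)]\ge\log(d/2)$. Since $b-1\ge\frac{c-1}2d-3c$, (4.2) gives
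$$D\ge\Big(\frac{c-1}2d-3c\Big)\log\frac d2-\frac{cd}2\log3\ge\frac{c-1}2\,d\log d-2cd .$$
The last step uses $3\log(d/2)\le d/2$ for $d\ge16$.

### 4.3 Compound Poisson Families: Theorem 2, Part 2

To defeat $n$ observations, we put the divergence on rare events, each of which can be explained by a suitable tilt of the null. Constants in $O(\cdot)$ depend only on $c$ in this section.

Let $N\ge2$, and define $A>0$ by $\log N=(c^2-1)A^2/2$. Put $\rho=A^{-3/2}$, and let $\varphi$ be the standard normal density. The observation $U$ is a Poisson process of points $(j,r)\in\{1,\dots,N\}\times(0,\infty)$. On each of the $N$ half-lines, its intensity is
$$f(r)=\frac\rho N\varphi(r-A)\ \text{ under }Q,\qquad g(r)=c^2f(cr)\ \text{ under }P.$$
The sufficient statistic is $X=\sum_{(j,r)\in U}r\,v_j$, where $v_j=\delta^j(1,j)\in\mathbb R^2$ and $\delta\in(0,1/2)$ is chosen below.

We have $\psi_q(\beta)=\sum_j\int_0^\infty(e^{r\beta\cdot v_j}-1)f(r)\,dr$. This is finite everywhere, and a change of variables gives (4.1). The families are minimal because $v_1$ and $v_2$ are linearly independent. With $z=r-A$,
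$$\log\frac{f(r)}{g(r)}=-2\log c+\frac{((c-1)A+cz)^2-z^2}2 .$$
Therefore, as $N\to\infty$,
$$D=N\int_0^\infty\Big(f\log\frac fg-f+g\Big)dr=\rho\Big(\frac{(c-1)^2A^2}2+O(1)\Big)\longrightarrow\infty .$$

Under $P_\beta$, the intensity on half-line $j$ is, with $x=\beta\cdot v_j$,
$$g(r)e^{xr}=\frac{\rho c^2}N\,\varphi\Big(cr-A-\frac xc\Big)\exp\Big(\frac{xA}c+\frac{x^2}{2c^2}\Big).\tag{4.3}$$
Let $\theta=c(c-1)A$ and $\beta_k=\theta\delta^{-k}(1-k,1)$. Then $\beta_k\cdot v_j=\theta\delta^{j-k}(1+j-k)$. This equals $\theta$ for $j=k$, is nonpositive for $j<k$, and is at most $2\theta\delta$ for $j>k$.

By (4.3), $P_{\beta_k}$ has intensity $\rho c^2\varphi(c(r-A))$ on half-line $k$, of mass at most $c\rho$. Choose $\delta$ so small that each other half-line has mass at most $2c\rho/N$. Then $P$ and all the $P_{\beta_k}$ have total intensity at most $3c\rho$.

Let $W$ put mass $1/2$ on $\beta=0$ and mass $1/(2N)$ on each $\beta_k$. Let $J$ be the total number of points in $U^n$, and let $r_1,\dots,r_J$ be their second coordinates. We bound $p_W$ from below using all components if $J=0$, the component $\beta_k$ if there is a single point and it lies on half-line $k$, and the component $0$ if $J\ge2$. The Poisson likelihood formula gives
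$$\log\frac{q(U^n)}{p_W(U^n)}\le3cn\rho+\begin{cases}0,&J=0,\\ \log2+c^2(r_1-A)^2/2,&J=1,\\ \log2+\sum_{i\le J}(cr_i-A)^2/2,&J\ge2.\end{cases}$$

Under $Q$, the count $J$ is Poisson with mean at most $n\rho$, so $\mathbb E[J\,\mathbf 1\{J\ge2\}]\le\mathbb E[J(J-1)]\le(n\rho)^2$. Given $J$, the $r_i$ are i.i.d. with density proportional to $f$. By (1.1),
$$G_n=O(n\rho+n^2\rho^2A^2)=O(n^2/A).$$
For fixed $n$ this tends to zero as $N\to\infty$, which proves the claim.

## 5 Proofs of the Upper Bounds

**Theorem 1, part 1.** Under $Q$, represent $T_n$ as $F^{-1}(V)$ with $V$ uniform on $(0,1)$. Then $\bar h(T_n)=\mathbb E[h_0(V)\mid T_n]$. As a function of $V$, each $\ell_\gamma$ is a monotone probability density $\ell$ on $(0,1)$. By the symmetry of $h_0$, we may assume that $\ell$ is nonincreasing.

We use a classical estimate for monotone functions. With $L(v)=\int_0^v\ell$, we have $v\ell(v)\le L(v)$, and so
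$$\mathbb E_Q[\bar h(T_n)\ell_\gamma^c]\le\int_0^1c\,v^{c-1}\ell(v)^c\,dv\le\int_0^1c\,L(v)^{c-1}\ell(v)\,dv=1 .$$
By (2.2), $\Lambda_n\bar h(T_n)$ is an e-variable. By the conditional Jensen inequality, $\mathbb E_Q[\log\bar h(T_n)]\ge\mathbb E[\log h_0(V)]=-\kappa(c)$. ∎

**Theorem 3, part 3.** All distributions in this proof are under $Q$, and $H$ denotes differential entropy. Let $g$ be the density of $\bar X_{n-1}$. It is log-concave, since convolution preserves log-concavity. The mean $\bar X_n$ is the average of the $n$ leave-one-out means, each of which has density $g$. Gibbs' inequality and the convexity of $-\log g$ give
$$H(\bar X_n)\le\mathbb E[-\log g(\bar X_n)]\le H(\bar X_{n-1}).$$
This comparison follows Cover and Zhang (1994) and Yu (2008). The mutual information between $X_n$ and $T_n$ is therefore
$$H(T_n)-H(T_{n-1})\le d\log\frac n{n-1}.$$

Given $T_n$, the conditional law of $X_n$ has mean $\bar X_n$. By the Donsker–Varadhan inequality for linear functions, its KL divergence from the unconditional law is at least $I_q(\bar X_n)$. Taking expectations gives $\mathbb E[I_q(\bar X_n)]\le d\log\frac n{n-1}$. Now apply Proposition 1. ∎

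**Theorem 3, part 1.** For a distribution on $\mathbb R^d$, let $\mathrm{dep}(x)$ be the infimum of the probabilities of closed half-spaces containing $x$. Since $e^{\psi_q(\gamma)-\gamma\cdot x}\ge Q(\gamma\cdot X\ge\gamma\cdot x)$, we have $I_q\le-\log\mathrm{dep}$. By Proposition 1, it suffices to prove the following lemma.

**Lemma 2.** *If $X$ has a log-concave density $g$ on $\mathbb R^d$, $d\ge2$, then $\mathbb E[-\log\mathrm{dep}(X)]\le\frac d2\log d+Cd$ for an absolute constant $C$.*

We use the theorem of Groemer (1974): for $N\ge d+1$, among convex bodies of given volume, ellipsoids minimize the expected volume of the convex hull of $N$ independent uniform points. Its use for controlling points of small depth goes back to Bárány and Larman (1988). The facet count in Step 3 is a standard device (Dyer et al., 1992).

*Step 1: reduction to convex bodies.* Let $(X,Y)$ be uniform on $\{(x,y):0<y<g(x)\}$. Given $Y=y$, the point $X$ is uniform on the bounded convex set $K_y=\{g>y\}$. Write $|K_y|$ for its volume and $\mathrm{dep}_{K_y}$ for depth under its uniform distribution. Then
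$$\mathrm{dep}(x)\ge y\,|K_y|\,\mathrm{dep}_{K_y}(x).$$
The nonnegative variable $Z=\log(\sup g/Y)$ has density $y|K_y|$ at the point $\log(\sup g/y)$. Since exponential distributions maximize entropy for a given mean,
$$\mathbb E[-\log(Y|K_Y|)]=H(Z)\le1+\log\mathbb E[Z].$$

To bound $\mathbb E[Z]$, integrate $g(\theta x+(1-\theta)x_0)\ge g(x)^\theta g(x_0)^{1-\theta}$ over $x$, for $0<\theta<1$. This gives $\theta^{-d}\ge\mathbb E[(g(x_0)/g(X))^{1-\theta}]$. Apply Jensen's inequality, let $\theta\uparrow1$, and take the supremum over $x_0$. We obtain the well-known bound $\mathbb E[\log(\sup g/g(X))]\le d$. As $\mathbb E[\log(g(X)/Y)]=1$, it follows that $\mathbb E[Z]\le d+1$.

At an additive cost of $1+\log(d+1)$, we may therefore assume that $X$ is uniform on a convex body $K$.

*Step 2: reduction to the ball.* Let $\pi_N(K)$ be the probability that $X$ lies outside the convex hull of $N$ independent copies of itself. If all the copies miss a closed half-space containing $X$, this event occurs. So $\pi_N(K)\ge\mathbb E[(1-\mathrm{dep}_K(X))^N]$. With $\mathbb B$ the unit ball,
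$$\mathbb E[-\log\mathrm{dep}_K(X)]=\sum_{N\ge1}\frac{\mathbb E[(1-\mathrm{dep}_K(X))^N]}N\le\sum_{N\ge1}\frac{\pi_N(K)}N\le\sum_{N\ge1}\frac{\pi_N(\mathbb B)}N .$$
The last step is Groemer's theorem for $N>d$. For $N\le d$ both probabilities equal 1.

*Step 3: the ball.* Fix $x$ in the open ball and let $u=\mathrm{dep}_{\mathbb B}(x)$. Let $\sigma$ be the first $N$ for which the hull of $N$ uniform points contains $x$. If $\sigma>N\ge d+1$, some facet separates $x$ from the hull. A union bound over the $d$ vertices of that facet gives
$$\Pr(\sigma>N)\le N^de^{-u(N-d)}.$$
Put $y=\log(8d/u)$ and $N_0=\lceil ye^y\rceil$, so that $N_0\le2ye^y\le e^{2y}$. Then $\Pr(\sigma>N_0)\le e^{2dy-8dy+d}\le1/2$. Considering independent blocks of $N_0$ points gives $\mathbb E[\sigma]\le2N_0$. Hence
$$\sum_{N\ge1}\frac{\Pr(\sigma>N)}N\le1+\log\mathbb E[\sigma]\le y+\log y+3.\tag{5.1}$$

Let $s=1-|x|$. Any half-space containing $x$ contains a cap of height $s$. That cap contains a cone of height $s$ over a $(d-1)$-ball of radius $\sqrt s$. The volume of $\mathbb B$ is at most twice that of the unit $(d-1)$-ball, so $u\ge s^{(d+1)/2}/(2d)$.

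For uniform $x$, the variable $s$ is $\mathrm{Beta}(1,d)$, and $\mathbb E[-\log s]=\sum_{i\le d}1/i\le1+\log d$. Thus
$$\mathbb E[y]\le\tfrac{d+1}2(1+\log d)+\log(16d^2).$$
Averaging (5.1) over $x$ and using $\mathbb E[\log y]\le\log\mathbb E[y]$ completes the proof. ∎

## 6 Conclusion and Future Work

The covariance condition of Grünwald et al. (2024b) can be relaxed at a bounded price for one-parameter nulls, and in each fixed dimension for log-concave alternatives. For general two-parameter nulls it cannot. There, the constant $c=1$ guarantees the full KL divergence as e-power. No $c>1$ guarantees a bounded loss, or even a positive fraction of the divergence, at any fixed sample size.

Two questions remain open. The first is the exact worst case in dimension one for non-integer $c$, where the averaging construction of Section 4.1.2 is unavailable. The second is whether the worst-case loss for log-concave alternatives and $n\ge2$ is linear in $c-1$ as $c\downarrow1$, like our upper bound, or quadratic, like (1.2).

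## Appendix A: Details for Section 4.2

We prove Lemma 1. Write $\lambda=\lambda_a$. Tilt $R_a$ by a vector of length $r$. The coordinate of $X$ in that direction then has density proportional to
$$e^{rx}(1-x^2)^{\lambda/2-1},\qquad -1<x<1.\tag{A.1}$$
Let $m$ and $v$ be its mean and variance. The map $r\mapsto m$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, with derivative $v$.

The log-partition function is radial. So the covariance matrix has eigenvalue $v$ in the direction of the mean, and eigenvalue $w=m/r$ in all orthogonal directions. At $m=0$ we have $v=w=1/(\lambda+1)$. It suffices to compare $v$ and $w$ for different $\lambda$ at the same $m$.

Put $s=1-m^2$. The derivative of $e^{rx}(1-x^2)^{\lambda/2}$ integrates to zero over $(-1,1)$, which gives
$$\lambda w=s-v.\tag{A.2}$$

**Part 1.** By (A.1) and (A.2), $v$ and $w$ are positive continuous functions of $(\lambda,m)\in[1,3]\times[0,1)$. Suppose $(\lambda,m)\to(\lambda_0,1)$, which forces $r\to\infty$. The variable $y=r(1-x)$ has density proportional to
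$$y^{\lambda/2-1}\Big(1-\frac y{2r}\Big)^{\lambda/2-1}e^{-y},\qquad 0<y<2r.$$
Its first two moments converge to those of $\mathrm{Gamma}(\lambda_0/2,1)$. Indeed, dominated convergence applies on $(0,r)$, and $(r,2r)$ contributes $O(r^4e^{-r})$. So both $r(1-m)$ and $r^2v$ tend to $\lambda_0/2$, and
$$\frac v{(1-m)^2}\to\frac2{\lambda_0},\qquad\frac w{1-m}\to\frac2{\lambda_0}.$$

The logarithms of these two ratios thus extend continuously to the compact set $[1,3]\times[0,1]$. By uniform continuity, there is $b\in(0,1)$ such that, for every $m$, each logarithm varies by at most $\log c$ over $\lambda\in[1,1+2b]$. Since $\lambda_a=1+2a$ when $d=2$, part 1 follows.

**Part 2.** Let primes denote derivatives in $m$. From $w=m/r$ and $r'=1/v$ we get $mw'=w(1-w/v)$. Differentiating (A.2) then gives
$$mv'=\frac{(s-v)^2}{\lambda v}+v-(1+m^2).$$
For $0<\theta<1$, consider the comparison function $f_\theta=\theta s^2/(1+m^2)$. It satisfies
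$$mf_\theta'=-\frac{2\theta m^2s(3+m^2)}{(1+m^2)^2}\in[-2\theta,0].$$
At any $m\in(0,1)$ where $v=f_\theta$, we have
$$mv'=(1+m^2)\Big[\frac1{\lambda\theta}\Big(1-\frac{\theta s}{1+m^2}\Big)^2-1\Big]+f_\theta .$$

For $\theta=1/(\lambda+2)$, the bracket is at least $\frac{(\lambda+1)^2}{\lambda(\lambda+2)}-1>0$. So $v'>f_\theta'$ at every point of contact. Since $v(0)>f_\theta(0)$, there can be no first point of contact, and $v>f_\theta$ throughout.

For $\theta=1/(\lambda-4)$ with $\lambda>16$, the bracket is at most $-4/\lambda$. So $mv'\le-4/\lambda+\theta<-2\theta\le mf_\theta'$ at every point of contact. Since $v(0)<f_\theta(0)$, it follows likewise that $v<f_\theta$ throughout.

We conclude that
$$\frac1{\lambda+2}\le\frac{(1+m^2)\,v}{s^2}\le\frac1{\lambda-4}.$$
By (A.2) and $0\le v\le s/(\lambda-4)$, also
$$\frac1{\lambda+2}\le\frac{\lambda-5}{\lambda(\lambda-4)}\le\frac ws\le\frac1{\lambda-4}.$$
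Applying the upper bounds with $\lambda_a$ and the lower bounds with $\lambda_b$ proves part 2. ∎
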